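\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fM}{\mathfrak{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Pole Placement over Finite Fields and Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over an algebraically closed field, a generic system with $m$ inputs, $p$
outputs and $n$ states admits arbitrary pole placement by static output
feedback exactly when $n\le mp$. This is due to Brockett and Byrnes over the
complex numbers and to Gorla and Rosenthal in positive characteristic.

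We show that the bound remains asymptotically correct over every finite field,
the binary field included, when $m/p$ is large: for $p\ge2$ and
$n\le mp-3p\sqrt{mp}$, all but an exponentially small fraction of the observable
systems with independent outputs can be assigned every characteristic
polynomial. For large $m$ and any $p\le m$ the same holds if $n\le m(p-3)/2$.
For fixed $m,p\ge2$ and finite fields of growing size the exact condition is
$n<mp$. This condition also suffices generically over every large field in the
sense of Pop.
\end{abstract}

\section{Introduction}

Consider a linear system over a field $\F$ with $n$ states, $m$ inputs and $p$
outputs:
\[
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t).
\]
Static output feedback $u=Ky$ replaces the matrix $A$ by $A+BKC$. Write
$\chi_X=\det(sI-X)$. We call the system \emph{assignable} if the pole placement
map
\[
\F^{m\times p}\longrightarrow\{\phi\in\F[s]\text{ monic of degree }n\},
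\qquad K\longmapsto\chi_{A+BKC}
\]
is onto. Thus the gain must have its entries in $\F$ itself. Transposition
exchanges the roles of $m$ and $p$.

The basic result was obtained by Brockett and Byrnes~\cite{BB} over
$\mathbb C$. Gorla and Rosenthal~\cite{GR} extended it to positive
characteristic, treating $n=mp$ in detail and outlining the case $n<mp$.

\begin{theorem}[\cite{BB,GR}]\label{old}
If $\F$ is algebraically closed, then a generic system is assignable if and
only if $n\le mp$.
\end{theorem}

Over $\mathbb R$ the condition $n<mp$ is sufficient by a theorem of
Wang~\cite{W92}, see also~\cite{RSW,W96}, whereas $n=mp$ is not sufficient when
$m$ and $p$ are even~\cite{EG}. Over finite fields, Gorla and Rosenthal showed
that no non-degenerate system over $\F_2$ with $m=p=2$ and $n=4$ has a
surjective projective pole placement map. There are exact counts of observable
systems~\cite{HJL} and of matrices with prescribed columns~\cite{ARV,Ram}. The
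latter correspond to the case $B=I$. We know of no earlier result that gives
assignability for most systems over a finite field with $n$ of the order of
$mp$.

No system over $\F_q$ is assignable if $n>mp$, because there are fewer gains
than polynomials. Observability of $(A,C)$ is also necessary. If $C$ has rank
$p$ and $A$ is random, it holds with probability
$\prod_{j=p}^{n-1}(1-q^{-j})$, which exceeds $1/2$ for $p\ge 2$
(see~\cite{ARV,HJL}). Our main result comes close to the bound $n\le mp$ with
no assumption on the size or the characteristic of the finite field.

\begin{theorem}\label{main}
There are absolute constants $c,c_0>0$ with the following property. Let $\F_q$
be any finite field, let $2\le p\le\min\{m,n\}$, and let
$C\in\F_q^{p\times n}$ have rank $p$. Assume that
\begin{itemize}
\item[(a)] $m\ge c_0p$ and $n\le mp-3p\sqrt{mp}$, or
\item[(b)] $m\ge c_0$ and $n\le m(p-3)/2$.
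\end{itemize}
If $A$ and $B$ are chosen uniformly at random, then the probability that
$(A,B,C)$ is observable but not assignable is at most $q^{-cm}$.
\end{theorem}

The bound in (a) equals $mp\,(1-3\sqrt{p/m})$, so it is asymptotically optimal
as $m/p\to\infty$.

When $m$ and $p$ are fixed and the field grows, we can give the exact
threshold. Recall that $\F$ is \emph{large}~\cite{Pop} if every irreducible
$\F$-variety with a smooth rational point has a Zariski-dense set of rational
points. Examples are the separably closed fields, the real closed fields, the
local fields, and the infinite algebraic extensions of finite fields.

\begin{theorem}\label{large}
Let $m,p\ge2$. There is a number $q_0=q_0(m,p)$ such that:
\begin{itemize}
\item[(a)] If $n<mp$ and $\F$ is large, or finite with at least $q_0$ elements,
then a generic system over $\F$ is assignable.
\item[(b)] If $n=mp$ and $q\ge q_0$, then no system over $\F_q$ which is
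non-degenerate over $\bar\F_q$ is assignable.
\end{itemize}
As $q\to\infty$, the proportion of assignable systems over $\F_q$ tends to $1$
if $n<mp$ and to $0$ if $n\ge mp$.
\end{theorem}

In Section~\ref{sec2} we translate the problem into character sums and estimate
them. Section~\ref{sec3} contains the proof of Theorem~\ref{main}. The proof of
Theorem~\ref{large} is geometric and is given in Section~\ref{sec4}.

\section{Connection to polynomial matrices and character sums}\label{sec2}

Let $X$ be an $n\times n$ matrix and $\Gamma$ a $\rho\times n$ matrix of rank
$\rho$. Denote by $h_\Gamma=h_\Gamma(X)$ the characteristic polynomial of $X$
on the largest invariant subspace contained in $\ker\Gamma$. The pair induced
on the quotient is observable. Its observability indices
$d_1\ge\dots\ge d_\rho\ge1$ add up to $n-\deg h_\Gamma$. These data depend on
$\Gamma$ only through its row space, and they do not change if $X$ is replaced
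by $X+L\Gamma$.

Suppose first that $h_\Gamma=1$. Let $S$ be the direct sum of the nilpotent
shifts $e_k\mapsto e_{k+1}$ of sizes $d_i$. Let $H$ be the $\rho\times n$
matrix that selects the last coordinate of each block. By Brunovsk\'y's normal
form~\cite{Br}, which is valid over any field, there are invertible matrices
$T,G$ and a matrix $L_0$ with
\begin{equation}\label{brun}
TX=ST+L_0\Gamma,\qquad HT=G\Gamma .
\end{equation}
Let $\Psi$ be the block diagonal matrix with blocks $(1,s,\dots,s^{d_i-1})$.
Then $\Psi(sI-S)=\diag(s^{d_i})H$, and therefore
\begin{equation}\label{PL}
\Psi T(sI-X-L\Gamma)=P_L\Gamma,\qquad P_L:=\diag(s^{d_i})G-\Psi(L_0+TL).
\end{equation}
If $h_\Gamma\ne1$, we apply this construction to the quotient. In both cases
the identity $\det(I-UV)=\det(I-VU)$ gives
\begin{equation}\label{det}
\chi_{X+L\Gamma}=h_\Gamma\det P_L/\det G.
\end{equation}
The map $L\mapsto P_L-\diag(s^{d_i})G$ is an affine surjection onto the
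matrices whose $i$-th row has degree less than $d_i$. Replacing $\Gamma$ by
$G\Gamma$, we can achieve $G=I$.

\begin{lemma}\label{divides}
Let $\rho\ge2$ and let $\Gamma'$ consist of the first $\rho-1$ rows of
$\Gamma$. Then $h'=h_{\Gamma'}(X+L\Gamma)/h_\Gamma$ divides the last column of
$P_L$.
\end{lemma}

\begin{proof}
We may assume $h_\Gamma=1$ and $h'\neq1$. Let $X'$ be the restriction of
$X+L\Gamma$ to its largest invariant subspace $N\subset\ker\Gamma'$. The last
row $\gamma$ of $\Gamma$ forms an observable pair with $X'$. Hence
$\gamma(sI-X')^{-1}b=1/h'$ for some $b\in N$. Apply \eqref{PL} to the vector
$(sI-X')^{-1}b$. It shows that the last column of $P_L$ is $h'\Psi Tb$.
\end{proof}

From now until the end of Section~\ref{sec3} we take $\F=\F_q$. Constants
implied by $\ll$ are absolute, and ``$n$ large'' means that $n$ exceeds an
absolute constant. We often use $\prod_{i\ge1}(1-q^{-i})>1/4$. It implies that
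$\F^a$ has at most $4q^{k(a-k)}$ subspaces of dimension $k$.

Let $\tau$ be the maximal number of monic divisors of a non-zero polynomial of
degree at most $n$. For every $\varepsilon>0$ the divisor bound gives
$\tau\le q^{\varepsilon n}$ for $n\ge n_0(\varepsilon)$. This is uniform in
$q$, because $\tau\le2^n$ settles all but finitely many $q$.

Fix a non-trivial additive character $\psi$ of $\F$. For $\alpha\in\F((1/s))$
put $|\alpha|=q^{\deg\alpha}$, and let $e(\alpha)$ be the value of $\psi$ at
the coefficient of $s^{-1}$. Let $\cA$ be the $\F$-span of
$s^{-1},\dots,s^{-n}$. For $\phi$ monic of degree $n$ define
\[
g_\alpha(X)=e(\alpha\chi_X),\qquad
f_\phi(X)=\sum_{\alpha\in\cA}e(-\alpha\phi)g_\alpha(X)
=\begin{cases}q^n&\text{if }\chi_X=\phi,\\0&\text{otherwise.}\end{cases}
\]
For a function $g$ on $\F^{n\times n}$ let $(\E_\Gamma g)(X)$ be the average of
$g(X+L\Gamma)$ over all $L$. If the row space of $\Gamma'$ lies in that of
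$\Gamma$, then $\E_\Gamma\E_{\Gamma'}=\E_\Gamma$.

\begin{lemma}\label{basic}
The following hold at every $X$.
\begin{itemize}
\item[(i)] $\sum_{\alpha\in\cA}|\E_\Gamma(\omega g_\alpha)|\le4n|h_\Gamma|$ for
every additive character $\omega$ of $\F^{n\times n}$.
\item[(ii)] If $h_\Gamma=1$, then $\E_\Gamma f_\phi\ge1/4$.
\item[(iii)] If $\rho=2$ and $\gamma\ne0$ lies in the row space of $\Gamma$,
then $\E_\Gamma\big((\E_\gamma f_\phi)^2\big)\le\tau|h_\Gamma|^2q^{d_1-d_2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho=1$. By \eqref{det}, $L\mapsto\chi_{X+L\Gamma}$ is an affine
surjection onto the monic multiples of $h_\Gamma$ of degree $n$. So
$\E_\Gamma f_\phi$ equals $|h_\Gamma|$ if $h_\Gamma\mid\phi$, and $0$
otherwise. Moreover $\E_\Gamma(\omega g_\alpha)$ vanishes unless $\alpha$ lies
in one particular coset of the annihilator in $\cA$ of
$h_\Gamma\F[s]_{<d_1}$. Hence the sum in (i) is at most $|h_\Gamma|$.

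We prove (i) and (ii) by induction on $\rho$. Take $G=I$, and take $\Gamma'$ as
in Lemma~\ref{divides}. The last entry of the last column of $P_L$ is monic of
degree $d_\rho$. A given monic polynomial of degree $j\le d_\rho$ divides this
column with probability $q^{-\rho j}$. Therefore
\[
\E_\Gamma|h_{\Gamma'}|\le|h_\Gamma|\sum_{j=0}^{d_\rho}q^{(2-\rho)j}.
\]
The sum is at most $n$ for $\rho=2$, and at most $(1-q^{2-\rho})^{-1}$ for
$\rho\ge3$. Multiplying these factors gives (i).

The M\"obius function sums to $1$, $-q$, $0$ over the monic polynomials of
degree $0$, $1$, $j\ge2$ respectively. So the entries of the last column are
coprime with probability $1-q^{1-\rho}$, and in that case
$h_{\Gamma'}=h_\Gamma$. (This count also appears in~\cite{ARV}.) Thus
$h_\Gamma=1$ implies $\E_\Gamma f_\phi\ge\prod_{i=1}^{\rho-1}(1-q^{-i})$, which
gives (ii).

For (iii) take $\gamma$ as the first row of $\Gamma$, with $G$ arbitrary. Write
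$h_\gamma=h_\Gamma h'$. Only divisors $h'$ of $\phi$ contribute. The last
column of $P_L$ is non-zero, so $j=\deg h'\le d_1$. A given such $h'$ divides
this column with probability at most
$q^{-j-\min(j,d_2)}\le|h'|^{-2}q^{d_1-d_2}$.
\end{proof}

For $\rho=2$ we measure the distance from the generic situation by
\[
w_\Gamma(X)=\deg h_\Gamma+d_1-d_2+1=n-2d_2+1.
\]

\begin{lemma}\label{random}
For uniformly random $X$ we have $\Pr(\deg h_\Gamma=j)\le4q^{-\rho j}$, and
hence $\E|h_\Gamma|^\rho\le4n$. If $\rho=2$, then
\[
\E\big(|h_\Gamma|^2q^{d_1-d_2}\big)\le2qn^2,\qquad
\Pr(w_\Gamma>x)\le2n^2q^{2-x}.
\]
\end{lemma}

\begin{proof}
There are at most $4q^{j(n-\rho-j)}$ subspaces of dimension $j$ in
$\ker\Gamma$. Each is invariant with probability $q^{-j(n-j)}$. This proves the
first claim.

Let $\Gamma$ have rows $\gamma_1,\gamma_2$. Reveal
$\gamma_1X,\gamma_2X,\gamma_1X^2,\dots$ in turn, and stop each of the two
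chains at its first row that depends on the earlier rows. Every newly revealed
row is uniformly distributed. The first stop occurs when the span has dimension
$2d_2$ or $2d_2+1$, and the second when it has dimension $d_1+d_2$. Hence
\[
\Pr(\deg h_\Gamma=j,\ d_1-d_2=k)\le2q^{1-j-k}\cdot q^{-j}.
\]
Now sum over the at most $n^2$ pairs $(j,k)$.
\end{proof}

We also need cancellation in the sum over $\alpha$. For $\rho=2$ the
determinant \eqref{det} is a quadratic form in four polynomials, so
Kloosterman's form of the circle method~\cite{Kl} applies. See~\cite{BV} for
the function field setting.

Let $\T=\{|\alpha|<1\}$, with Haar measure of total mass one. Put
$Q=\lfloor n/2\rfloor$ and $J=\lfloor n/20\rfloor$. By Dirichlet's
approximation theorem and the ultrametric inequality, every $\alpha\in\T$ has a
unique representation
\[
\alpha=a/r+\theta,\qquad r\text{ monic},\quad\deg a<\deg r\le Q,\quad
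\gcd(a,r)=1,\quad|\theta|<q^{-Q}|r|^{-1}.
\]
The \emph{major arcs} $\fM\subset\T$ are defined by $\deg r\le J$ and
$|\theta|<q^{J-n}$. They form a union of cosets of $\{|\theta|<q^{-n}\}$, and
$\cA$ is a set of representatives for the cosets in $\T$. Thus
$\#(\cA\cap\fM)\le2q^{3n/20}$, and the remaining part of $f_\phi$ is
\[
f^*_\phi(X):=\sum_{\alpha\in\cA\setminus\fM}e(-\alpha\phi)g_\alpha(X)
=q^n\int_{\T\setminus\fM}e\big(\alpha(\chi_X-\phi)\big)\,d\alpha .
\]

The following weak bound for Kloosterman sums holds in every characteristic,
including two. A bar denotes the modular inverse.

\begin{lemma}\label{kloost}
If $\deg r\le n$, then the sum
$\mathrm{Kl}(a,b;r)=\sum_{x\in(\F[s]/r)^*}e((ax+b\bar x)/r)$ satisfies
$|\mathrm{Kl}(a,b;r)|\le\tau|r|^{4/5}|\gcd(a,r)|$.
\end{lemma}

\begin{proof}
Use the Chinese remainder theorem, divide out $\gcd(a,b,r)$, and use the
symmetry in $a$ and $b$. It then suffices to prove the bound $2|r|^{4/5}$ for a
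prime power $r=\pi^k$ with $\pi\nmid a$. For $k=1$ it follows from Weil's bound
$2|\pi|^{1/2}$ \cite[Theorem~5.45]{LN}.

For $k\ge2$ put $l=\lfloor k/2\rfloor$. Averaging over the substitutions
$x\mapsto x+\pi^{k-l}y$ removes all terms except those with
$ax^2\equiv b\pmod{\pi^l}$. Any two such $x$ agree up to sign modulo
$\pi^{\lceil l/2\rceil}$, and $\lceil l/2\rceil\ge k/5$.
\end{proof}

\begin{lemma}\label{minor}
Let $n$ be large, $\rho=2$ and $w_\Gamma(X)\le n/2000$. Then
$|\E_\Gamma(\omega f^*_\phi)(X)|\le q^{-n/300}$ for every $\phi$ and every
additive character $\omega$.
\end{lemma}

\begin{proof}
Write $h=h_\Gamma$ and $w=w_\Gamma$, and take $G=I$. By \eqref{det} we have
$\chi:=\chi_{X+L\Gamma}=h(x_1x_2-x_3x_4)$. Here $(x_1,x_2)$ and $(x_3,x_4)$ are
independent, and each is uniform on a translate of
$\F[s]_{<d_1}\times\F[s]_{<d_2}$. We may assume that $\omega(X+L\Gamma)$
depends only on $x=(x_1,\dots,x_4)$, as the average is zero otherwise.

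Fix $r$ of degree $D\le Q$, and fix $\theta$ with $0<|\theta|<q^{-Q-D}$. Let
$h'/r'$ be $h/r$ in lowest terms. For $a$ prime to $r$, Fourier expansion
modulo $r'$ gives
\[
e(a\chi/r)=|r'|^{-2}\sum_{u\in(\F[s]/r')^4}
e\Big(\frac{u\cdot x-\overline{ah'}\,(u_1u_2-u_3u_4)}{r'}\Big).
\]
Multiply by $e(-a\phi/r)$ and sum over $a$. For each $u$ this produces a
Kloosterman sum modulo $r$ with first argument $-\phi$. Since
$|r'|\ge q^{-w}|r|$, Lemma~\ref{kloost} yields
\begin{equation}\label{asum}
\Big|\sum_a\E_\Gamma\big(\omega\,e((a/r+\theta)(\chi-\phi))\big)\Big|
\le\tau q^{2w}|r|^{-6/5}|\gcd(r,\phi)|\sum_u|I(u)|,
\end{equation}
where $I(u)$ is the average of $\omega\,e(\theta\chi+u\cdot x/r')$.

The number $I(u)$ is a product of two averages over
$(y,z)\in\F[s]_{<d_1}\times\F[s]_{<d_2}$. Up to a constant of modulus one, each
integrand is $e(\pm\theta hyz)$ times a character of $y$ and a character of
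$z$. Put $|\theta h|=q^{-b}$. From $d_2\le Q\le d_2+w$ we get
\[
b\ge d_1+D-w,\qquad D-w\le d_2 .
\]
Hence the left and right kernels of the bilinear form contain all polynomials
of degree less than $D-w$. If $I(u)\ne0$, then the four characters are trivial
on these polynomials. This leaves at most $q^w$ values for each $u_i$.

In the monomial bases the form is given by a Hankel matrix whose first non-zero
antidiagonal can only be the $b$-th. So its rank $R$ satisfies
\[
R\ge\min\{b,\,d_2,\,d_1+d_2-b\}\ge d_1+d_2-b-2w .
\]
Each of the two averages has modulus at most $q^{-R}$, and
$q^{d_1+d_2-b}=q^n|\theta|$. Consequently
\[
\sum_u|I(u)|\le q^{8w}\min\{1,(q^n|\theta|)^{-2}\}.
\]

The integral of $q^n\min\{1,(q^n|\theta|)^{-2}\}$ is at most $2q$. Its part
over $|\theta|\ge q^{J-n}$ is at most $2q^{1-J}$. Also
$\sum_{\deg r=D}|\gcd(r,\phi)|\le\tau q^D$. Integrating \eqref{asum} outside
$\fM$ and summing over $r$, we obtain
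\[
|\E_\Gamma(\omega f^*_\phi)|\le2\tau^2q^{10w+1}
\Big(\sum_{D>J}q^{-D/5}+q^{-J}\sum_{D\le J}q^{-D/5}\Big)
\ll\tau^2q^{11w-J/5}.
\]
The lemma follows because $1/100-11/2000>1/300$.
\end{proof}

\section{A proof of Theorem~\ref{main} over an arbitrary finite field}
\label{sec3}

Fix $C$ of rank $p\ge2$. We compare output feedback with unrestricted output
injection by means of
\[
\Delta_\alpha(A,B)=\E_K\,g_\alpha(A+BKC)-(\E_Cg_\alpha)(A),
\]
where $\E_K$ is the average over all gains. If $(A,C)$ is observable, then
Lemma~\ref{basic}(ii) gives
\begin{equation}\label{criterion}
\E_K\,f_\phi(A+BKC)\ge\frac14-
\Big|\sum_{\alpha\in\cA}e(-\alpha\phi)\Delta_\alpha(A,B)\Big|.
\end{equation}
The polynomial $\phi$ can be assigned as soon as the right hand side is
positive. The difficulty is to ensure this for all $q^n$ polynomials at once.

\subsection{A mean value estimate and the proof of part (b)}

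\begin{lemma}\label{major}
Let $m\ge4$ and $\mathcal S\subset\cA$. For uniformly random $A$ and $B$,
\[
\E\sum_{\alpha\in\mathcal S}|\Delta_\alpha|
\ll n^3q^{-(m-3)/2}+\#\mathcal S\cdot q^{-m\max(1,p-2)/2}.
\]
\end{lemma}

\begin{proof}
Expand $g_\alpha(X)=\sum_Zc_\alpha(Z)\psi(\tr ZX)$ with $Z\in\F^{n\times n}$.
Then $\Delta_\alpha$ is the sum of $c_\alpha(Z)\psi(\tr ZA)$ over all $Z$ with
$CZ\ne0$ and $CZB=0$. Let $\Delta'_\alpha$ be the part with
$\rank CZ\le p-3$, and let $\Delta''_\alpha$ be the rest. Since
$\Pr(CZB=0)=q^{-m\rank CZ}$, Parseval's identity gives
\[
\E|\Delta''_\alpha|^2\le q^{-m\max(1,p-2)},\qquad
\E|\Delta'_\alpha|^2=\sum_{1\le\rank CZ\le p-3}|c_\alpha(Z)|^2q^{-m\rank CZ}.
\]

It remains to treat $\Delta'_\alpha$, so let $p\ge4$. As $c_\alpha$ is
invariant under conjugation, the last sum is the same for all $C$ of rank $p$,
and we may average over them. Let $Z$ have rank $k$ and let $1\le l\le p-3$.
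The probability that $\rank CZ=l$ is at most
$16q^{-(p-l)(k-l)}$, and it is zero unless $l\le k\le n-3$. So the average
weight of $|c_\alpha(Z)|^2$ is
\[
\ll\sum_{l\ge1}q^{-3(k-l)-lm}\ll q^{-(m-3)}q^{-3k}.
\]
For $k\le n-3$, a random $3\times n$ matrix $\Gamma$ of rank $3$ satisfies
$\Gamma Z=0$ with probability at least $q^{-3k}/4$. Using conjugation
invariance again, we find for any fixed such $\Gamma$ that
\[
\E|\Delta'_\alpha|^2\ll q^{-(m-3)}\sum_{\Gamma Z=0}|c_\alpha(Z)|^2
=q^{-(m-3)}\,\E|\E_\Gamma g_\alpha|^2 .
\]

By \eqref{det} with $G=I$, the value of $\E_\Gamma g_\alpha$ at $X$ depends
only on the type $\sigma=(h_\Gamma,d_1,d_2,d_3)$ of $X$. There are at most
$n^2q^j$ types with $\deg h_\Gamma=j$. Lemma~\ref{basic}(i),
Lemma~\ref{random} and the Cauchy--Schwarz inequality now give
\[
\sum_{\alpha\in\cA}\big(\E|\E_\Gamma g_\alpha|^2\big)^{1/2}
\le\sum_\sigma4n|h_\Gamma|\Pr(\sigma)^{1/2}
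\le4n\sum_{j<n}q^j\big(n^2q^j\cdot4q^{-3j}\big)^{1/2}=8n^3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Take $\mathcal S=\cA$. By \eqref{criterion} and Markov's inequality, the
probability in question is
$\ll n^3q^{-(m-3)/2}+q^{n-m(p-2)/2}$. Since $n\le m(p-3)/2\le m^2$, it is at
most $q^{-m/3}$ for large $m$.
\end{proof}

\subsection{The Fourier coefficients of the minor arcs}

For $Y\in\F^{p\times n}$ define the coefficients $F_\phi(Y)$, which depend on
$A$, by
\[
f^*_\phi(A+LC)=\sum_YF_\phi(Y)\psi(\tr YL).
\]
Let $M_0$ be the maximum over $\phi$ of $\sum_Y|F_\phi(Y)|^2$. For $i\ge1$ let
$M_i$ be the maximum of
\[
\sum_{Y:\ \eta Y=Y_0}|F_\phi(Y)|^2
\]
over all $\phi$, all $\eta\in\F^{i\times p}$ of rank $i$, and all
$Y_0\in\F^{i\times n}$. The next lemma shows that these sums drop quickly as
$i$ grows.

\begin{lemma}\label{spread}
Let $\delta=10^{-5}$, let $n$ be large and let $p\le\delta n$. Outside a set of
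matrices $A$ of probability at most $q^{-\delta n}$, every observable pair
$(A,C)$ satisfies
\[
M_0\le9nq^n,\qquad M_1\le q^{0.31n},\qquad M_{\min(3,p)}\le q^{-\delta n}.
\]
\end{lemma}

\begin{proof}
We have $f_\phi^2=q^nf_\phi$ and $|f_\phi-f^*_\phi|\le2q^{3n/20}$. Parseval's
identity and Lemma~\ref{basic}(i) give $M_0\le8nq^n+8q^{0.3n}\le 9nq^n$.

For $i\ge1$ put $\Gamma=\eta C$, and choose a character $\omega$ with
$\omega(L'\Gamma)=\psi(-\tr Y_0L')$ for all $L'$. Then
\begin{equation}\label{partial}
\sum_{\eta Y=Y_0}|F_\phi(Y)|^2
=\E_C\big(|\E_\Gamma(\omega f^*_\phi)|^2\big)(A).
\end{equation}
In each case we bound the right hand side by a function of $A$ and $\eta$
alone, so that no union bound over $\phi$ or $Y_0$ is needed.

Let $i=1$. Extend $\Gamma$ to a matrix $\Gamma''$ with two independent rows
from the row space of $C$, and let $d_1,d_2$ be its indices. Since
$f_\phi\ge0$, Lemma~\ref{basic}(iii) bounds \eqref{partial} by
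\[
2\tau\,\E_C\big(|h_{\Gamma''}|^2q^{d_1-d_2}\big)+8q^{0.3n}.
\]
By Lemma~\ref{random} the first term has mean at most $4\tau qn^2$. Hence it is
at most $q^{0.3n}$ for every $\eta$, except with probability at most
$q^{p-n/4}$. This gives the bound for $M_1$.

Let $i=p=2$. By Lemma~\ref{minor} we have $M_2\le q^{-n/150}$ unless
$w_C(A)>n/2000$. This event has probability at most $2n^2q^{2-n/2000}$.

Finally let $i=3\le p$. Let $\Gamma'$ consist of two rows of $\Gamma$, and let
$\beta$ be the indicator function of $w_{\Gamma'}>n/2000$.
Lemma~\ref{basic}(i) and Lemma~\ref{minor} give the two bounds
\[
|\E_\Gamma(\omega f^*_\phi)|\le4n|h_\Gamma|,\qquad
|\E_\Gamma(\omega f^*_\phi)|\le q^{-n/300}+4n\,\E_\Gamma(\beta|h_{\Gamma'}|).
\]
Multiplying them, we see that \eqref{partial} is at most
\[
\E_C\big(4nq^{-n/300}|h_\Gamma|+16n^2\beta\,|h_\Gamma|\,|h_{\Gamma'}|\big).
\]
Apply H\"older's inequality with exponents $6,3,2$ and Lemma~\ref{random}. The
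mean of this expression over $A$ is $\ll n^4q^{1-n/12000}$. There are at most
$q^{3\delta n}$ choices of $\eta$, and $5\delta<1/12000$. Markov's inequality
completes the proof.
\end{proof}

\subsection{Independent trials and the proof of part (a)}

We set a few inputs aside in order to obtain several conditionally independent
trials. This is the sprinkling device from the theory of random graphs. The
way in which we bound a high moment one factor at a time is also familiar from
that theory, see e.g.~\cite{JOR}.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
If $n\le m/2$, then $B$ has rank $n$ except with probability at most
$q^{-m/2}$. In that case $BK$ is arbitrary and Lemma~\ref{basic}(ii) applies.
If $n\le m(p-3)/2$, then part (b) applies. We may therefore assume that
$n\ge mp/8$. Put
\[
\lambda=\sqrt{mp},\qquad t=\lceil\lambda/p\rceil,\qquad m_0=m-(t-1)p .
\]
We have $(t-1)p\le\lambda$ and $p\lambda\le8n/\sqrt{c_0}$. So if $c_0$ is large
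enough, then $n$ and $\lambda$ are large and
\begin{equation}\label{params}
m_0\ge m/2,\qquad m_0p\ge n+2p\lambda,\qquad
p+\lambda\le p\lambda\le\delta n/10 .
\end{equation}

Choose $A$, $B_0\in\F^{n\times m_0}$ and $L_1,\dots,L_t\in\F^{n\times p}$
independently and uniformly. Put $A_i=A+L_iC$. The system
\[
\big(A_1,\ [\,B_0\mid L_2-L_1\mid\dots\mid L_t-L_1\,],\ C\big)
\]
has the distribution in the theorem. It is observable if and only if $(A,C)$
is. Its closed loop matrices include $A_i+B_0KC$ for every $i$ and every
$K\in\F^{m_0\times p}$. Define
\[
\Delta^*_\phi(L)
=\sum_{\alpha\in\cA\setminus\fM}e(-\alpha\phi)\Delta_\alpha(A+LC,B_0)
=\sum_{Y\ne0,\ YB_0=0}F_\phi(Y)\psi(\tr YL).
\]
If the system is observable but not assignable, then by \eqref{criterion} one
of the following events occurs:
\begin{itemize}
\item[(I)] For some $i$ we have
$\sum_{\alpha\in\cA\cap\fM}|\Delta_\alpha(A_i,B_0)|\ge1/8$.
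\item[(II)] For some $\phi$ we have $|\Delta^*_\phi(L_i)|\ge1/8$ for all $i$.
\end{itemize}
Since $m_0\max(1,p-2)\ge m_0p/3\ge n/3$, Lemma~\ref{major} shows that
\begin{equation}\label{eventI}
\Pr(\mathrm I)\ll t\big(n^3q^{-(m_0-3)/2}+q^{-n/60}\big).
\end{equation}

To treat (II), fix $A$ satisfying the three bounds of Lemma~\ref{spread}, and
fix $\phi$. Let $W=\sum_{YB_0=0}|F_\phi(Y)|^2$. Given $B_0$, the $t$ events
$|\Delta^*_\phi(L_i)|\ge1/8$ are independent. By Parseval's identity each has
probability at most $64W$. Hence they all occur with probability at most
$64^t\,\E W^t$. Now
\[
\E W^t=\sum_{Y_1,\dots,Y_t}q^{-m_0\dim\sum_i\mathrm{rowsp}\,Y_i}
\prod_{i=1}^t|F_\phi(Y_i)|^2 .
\]
Summing over $Y_t,Y_{t-1},\dots,Y_1$ in turn gives
\[
\E W^t\le\Big(\max_{\dim U\le\lambda}\Sigma(U)\Big)^t,\qquad
\Sigma(U)=\sum_Y|F_\phi(Y)|^2q^{-m_0r_U(Y)}.
\]
Here $U$ is a space of row vectors and $r_U(Y)$ is the rank of $Y$ modulo $U$.

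If $r_U(Y)\le p-i$, then the rows of $\eta Y$ lie in $U$ for some
$\eta\in\F^{i\times p}$ of rank $i$. There are at most $q^{i(p+\lambda)}$
possibilities for the pair $(\eta,\eta Y)$. Split $\Sigma(U)$ into the ranges
\[
r_U=p,\qquad p-\min(3,p)<r_U<p,\qquad r_U\le p-\min(3,p).
\]
In the middle range $r_U\ge p/3$. Lemma~\ref{spread} and \eqref{params} give
\[
\Sigma(U)\le9nq^{n-m_0p}+q^{p+\lambda+0.31n-n/3}+q^{3(p+\lambda)-\delta n}
\le11nq^{-2p\lambda}.
\]
As $n\le\lambda^2$ and $\lambda$ is large, we have
$64\cdot11n\le q^{p\lambda/2}$. Also $tp\lambda\ge mp$. Therefore
$64^t\,\E W^t\le q^{-3mp/2}$. Summing over the $q^n$ polynomials $\phi$, we see
that (II) has probability at most $q^{-mp/2}$ for our fixed $A$.

The total probability of failure is thus at most
$\Pr(\mathrm I)+q^{-\delta n}+q^{-mp/2}$. Since $m/4\le n\le m^2$ and
$t\le m$, the estimate \eqref{eventI} shows that this is at most $q^{-cm}$ for
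suitable $c$ and $c_0$.
\end{proof}

\begin{remark}
Each additional trial costs $p^2$ entries of the gain. This is why part (a)
requires $m/p$ to be large. For fixed $q$ and $m=p\to\infty$, our results only
place the threshold between $(1/2-o(1))mp$ and $mp$. We do not know its value
in that regime.
\end{remark}

\section{A proof of Theorem~\ref{large}}\label{sec4}

Let $V$ be a $(p+m)\times p$ matrix with upper block $V_1$ of size $p\times p$
and lower block $V_2$. The homogeneous form of the pole placement map is
\[
\Phi(V)=\det\begin{bmatrix}sI-A&BV_2\\C&V_1\end{bmatrix}\in\F[s]_{\le n}.
\]
The coefficient of $s^n$ is $\det V_1$. If it is non-zero, then
$\Phi(V)=\det V_1\cdot\chi_{A+BKC}$ with $K=V_2V_1^{-1}$. The system is
\emph{non-degenerate} if $\Phi(V)\ne0$ for every $V$ of rank $p$ over $\bar\F$.
Passing to annihilators shows that this agrees with the definition
in~\cite{BB,GR}.

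We use the following consequence of the Lang--Weil estimate~\cite{LW}. Let a
geometrically irreducible affine variety over $\F_q$ be given, together with a
hyperplane that does not contain it. Then the variety has a rational point off
the hyperplane, provided that $q$ is large in terms of the degree and the
ambient dimension.

\subsection{Rational dependent compensators}

A matrix $V$ of rank $p$ with $\Phi(V)=0$ is called a dependent compensator.
The idea of linearizing at such a point is due to Wang, see~\cite{RSW,W92,W96}.
We need a point that is rational over the ground field, in any characteristic.

\begin{lemma}\label{dependent}
Let $1\le p\le n<mp$. Over each prime field there is a non-zero polynomial
$\Theta(A,B,C)$, of degree bounded in terms of $m$ and $p$, with the following
property. If a system over an extension field $\F$ has $\Theta\ne0$, then
$\Phi$ has a zero over $\F$ at which its differential maps onto
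$\F[s]_{\le n}$.
\end{lemma}

\begin{proof}
Put $d=\lfloor n/p\rfloor\le m-1$. A generic pair $(A,C)$ is observable with
indices $d_i\in\{d,d+1\}$ and $d_p=d$. Apply \eqref{brun}--\eqref{det} to
$(X,\Gamma)=(A,C)$. We get $C(sI-A)^{-1}B=P_0^{-1}\Psi TB$, and hence
\[
\Phi(V)=\det(MV)/\det G,\qquad M=[\,P_0\mid-\Psi TB\,].
\]

Over an algebraically closed field, consider all $p\times(p+m)$ polynomial
matrices $M$ with row degrees at most $d_1,\dots,d_p$. Let $R$ be the
$(d+1)\times(p+m)$ coefficient matrix of the last row. Call $M$ \emph{good} if
$R$ has rank $d+1$ and the map $V\mapsto\det(MV)$ has surjective differential
at some $V$ with $RV=0$. The good matrices form an open set, being the
projection of an open subset of a vector bundle. This set is stable under
$\mathrm{GL}_{p+m}$.

It is also non-empty. Take the last row to be $(0,\dots,0,1,s,\dots,s^d)$. For
$i<p$ let the only non-zero entries of row $i$ be $M_{i,i}=s^{d_i}$ and
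$M_{i,i+1}=-1$. At $V_1=I$, $V_2=0$ the last row of $MV$ vanishes. Up to sign,
its cofactors are $1,s^{d_1},s^{d_1+d_2},\dots,s^{n-d}$. The image of the
differential is spanned by their products with $\F[s]_{\le d}$. This is all of
$\F[s]_{\le n}$, because $d_i\le d+1$.

The tuples $(T,G,L_0,B)$ produce all matrices $M$ with leading coefficient
matrix $[\,G\mid0\,]$ and $G$ invertible. The translates of these matrices
under $\mathrm{GL}_{p+m}$ are dense. So the tuples with good $M$ form a dense
open set, and by \eqref{brun} this set dominates the space of systems.

Let $k$ be the field of rational functions in the entries of $A,B,C$ over the
prime field. We have shown that the generic system has a good solution
$(T,G,L_0)$ of \eqref{brun} over $\bar k$. The equations \eqref{brun} are
linear in $(T,G,L_0)$ and $k$ is infinite, so there is a good solution over
$k$. The equation $RV=0$ is linear as well, so $V$ too can be chosen over $k$.

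Let $\Theta$ be the product of a common denominator of $V$ and the numerator of
a non-zero maximal minor of the differential. The choice made over $\mathbb Q$
works modulo all but finitely many primes. This gives the uniform bound on the
degree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{large}(a)]
If $n<p$, we keep only $n$ outputs. So assume $p\le n$. Take a system with
$\Theta\ne0$, and let $V^0$ be the zero provided by Lemma~\ref{dependent}.
Given $\phi$, consider the scheme of pairs $(V,z)$ defined by $\Phi(V)=z\phi$.
It is smooth at the rational point $(V^0,0)$, and $dz$ does not vanish on the
tangent space there.

The component through this point is therefore geometrically irreducible,
defined over $\F$, and not contained in $z=0$. By B\'ezout's theorem its degree
is at most $p^{n+1}$. It has a rational point with $z\ne0$, by the definition
of a large field or by the Lang--Weil estimate. At such a point $\det V_1=z$,
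and $K=V_2V_1^{-1}$ assigns $\phi$.
\end{proof}

\subsection{The critical case over finite fields}

We use a theorem of Lenstra \cite[Theorem~1]{GTZ}. Let $X\to Y$ be a finite,
generically \'etale morphism of normal, geometrically irreducible varieties
over $\F_q$. Suppose that the diagonal is the only geometrically irreducible
component of $X\times_YX$ defined over $\F_q$. Then $X(\F_q)\to Y(\F_q)$ is
bijective.

The statement extends to all finite surjective morphisms of such varieties.
Indeed, one factors through the normalization of $Y$ in the separable closure
of $\F_q(Y)$ in $\F_q(X)$. The purely inseparable factor is a universal
homeomorphism, so it affects neither components nor rational points.

\begin{proof}[Proof of Theorem~\ref{large}(b) and of the final assertion]
For a non-degenerate system with $n=mp$, the map $\Phi$ induces a finite flat
morphism from $X=\mathrm{Grass}(p,m+p)$ onto $\PP^n$. Since $m,p\ge2$, the
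variety $X$ has a Schubert cell in each dimension $0,\dots,n$ and two cells in
dimension two. So it has more rational points than $\PP^n$.

By Lenstra's theorem, $X\times_{\PP^n}X$ has a geometrically irreducible
component over $\F_q$ other than the diagonal. By flatness this component
dominates $\PP^n$. It thus gives a non-diagonal component of the affine variety
\[
\{(K,K'):\ \chi_{A+BKC}=\chi_{A+BK'C}\},
\]
of degree at most $p^n$. For $q\ge q_0$ the Lang--Weil estimate yields two
distinct gains over $\F_q$ with the same closed loop polynomial. There are only
$q^n$ gains, so some polynomial is missed. This proves (b).

For $n<mp$ the systems with $\Theta=0$ make up a proportion $O_{m,p}(1/q)$. For
$n=mp$ the degenerate systems are cut out by finitely many polynomials with
integer coefficients, by elimination theory. By~\cite{GR} they form a proper
subset in every characteristic, so their proportion is also $O_{m,p}(1/q)$. For
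$n>mp$ no system is assignable. The final assertion follows.
\end{proof}

\end{document}
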